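\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,hyperref}

\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\LL{\mathcal{L}}
\def\vu{{\bm u}}
\def\vv{{\bm v}}
\def\vw{{\bm w}}
\def\vx{{\bm x}}
\def\vy{{\bm y}}
\def\vz{{\bm z}}
\def\vom{{\bm\omega}}

\title{Last-Iterate Convergence of the High-Resolution\\ OGDA Dynamics via an Invariant Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic Gradient Descent Ascent (OGDA) is modeled in continuous time by a second-order High-Resolution Differential Equation (HRDE). Chavdarova, Jordan and Zampetakis proved that this equation has last-iterate convergence on monotone variational inequalities, at rate $O(1/\sqrt t)$ in general and geometrically under strong monotonicity. Their proof combines two Lyapunov functions with a hitting-time argument.

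We give a simpler proof. A one-line identity shows that the norm of the operator never exceeds the norm of its own exponential moving average. The average therefore cannot grow in norm, and a sum of two squares then gives both rates. The constants are explicit, and the geometric rate improves on the original one.
\end{abstract}

\noindent\emph{Keywords:} Monotone operator, last-iterate convergence, optimistic gradient method, high-resolution differential equations.

\smallskip
\noindent\emph{2020 Mathematics Subject Classification:} 34D05, 47H05, 90C47.

\section{Introduction}

We consider the zero-sum game
\begin{equation}\tag{ZS-G}
\min_{\vx\in\R^{d_1}}\ \max_{\vy\in\R^{d_2}} f(\vx,\vy)
\end{equation}
with a smooth convex-concave payoff $f$. Write $\vz=(\vx,\vy)\in\R^d$. The saddle points of $f$ are the zeros of the monotone vector field $V=(\nabla_x f,-\nabla_y f)$. The game is thus an instance of the unconstrained \emph{monotone variational inequality} (MVI) problem, which for a continuous monotone $V$ amounts to
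\begin{equation}\tag{VI}
\text{find }\vz^\star\in\R^d\quad\text{such that}\quad V(\vz^\star)=0 .
\end{equation}

A standard method for this problem is optimistic gradient descent ascent [OGDA, Popov \cite{popov}], with step size $\gamma>0$:
\begin{equation}\tag{OGDA}\label{ogda}
\vz_{n+1}=\vz_n-2\gamma V(\vz_n)+\gamma V(\vz_{n-1}).
\end{equation}
Its limit as $\gamma\to0$ is the flow $\dot\vz=-V(\vz)$, which circles forever when $f(x,y)=xy$. Chavdarova, Jordan and Zampetakis \cite{cjz} retained the terms of order $\gamma$ and obtained
\begin{equation}\tag{OGDA-HRDE}\label{hrde}
\dot\vz=\vom,\qquad \dot\vom=-\beta\vom-\beta V(\vz)-2J(\vz)\vom ,
\end{equation}
where $\beta=2/\gamma$ and $J$ is the Jacobian of $V$. Their main theorem \cite[Theorem 6.2]{cjz} states that a trajectory started at rest satisfies $\|V(\vz(t))\|=O(1/\sqrt t)$, and that it converges geometrically if $V$ is strongly monotone.

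The usual way to obtain such a rate is to show that the residual $\|V(\vz(t))\|$ is square integrable and nonincreasing. Here the second step is obstructed, because the derivative $2\langle V(\vz),J(\vz)\vom\rangle$ of the squared residual has no evident sign. This leads to the following question:
\begin{quote}
\emph{Is there a single vector that dominates the residual, has nonincreasing norm, and is square integrable for an elementary reason?}
\end{quote}
We show that $\vu=\vom+2V(\vz)$ is such a vector. Each of the three properties takes one line of calculus.

\subsection{Related work}

The closest work is \cite{cjz}, which contains two Lyapunov analyses. Appendix D.1 there treats \eqref{hrde}, and Appendix D.2 treats a Jacobian-free form of it with a different initialization. We know of no later simplification of either. Our sum of two squares is, up to a constant factor, the function $\LL_3$ of the second analysis. The device of absorbing the Jacobian term into a new variable comes from the study of Hessian-driven damping [Alvarez et al.\ \cite{aabr}, Attouch et al.\ \cite{amr}] and is also used in \cite{cjz}.

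Optimism has also been modeled by first-order equations. Attouch and Svaiter \cite{as} studied a regularized Newton flow for monotone operators, and Csetnek et al.\ \cite{cmt} and Ryu et al.\ \cite{ryy} connected flows of this kind to OGDA. Those flows become cocoercive after a change of variables, and the ``square integrable and nonincreasing'' argument then applies directly [see \cite{ryy} and Bo\c{t} and Csetnek \cite{bc}]. We borrow this classical argument.

Among second-order models, Bo\c{t} et al.\ \cite{bcn,bhn} and Attouch et al.\ \cite{abhn} obtain faster rates by letting the coefficients depend on time. The theorem in \cite{bhn} also allows constant coefficients, but it then gives only $\|V(\vz(t))\|=o(1)$, and \eqref{hrde} lies on the excluded boundary of its parameter range. In discrete time, last-iterate rates for OGDA were established by Gorbunov et al.\ \cite{gtg} and Cai et al.\ \cite{coz}, using potentials found with computer assistance. None of these results is used in our proofs.

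\subsection{Overview of contributions}

Our contribution is the following observation and the short proof that results from it.

\begin{inftheorem}[see Theorem \ref{thm:main} and Lemma \ref{lem:inv}]
Along \eqref{hrde} started at rest, the inequality $\|V(\vz)\|^2\le\langle V(\vz),\vu\rangle$ holds at all times. Consequently $\|\vu\|$ is a nonincreasing upper bound on the residual, and the dynamics has last-iterate convergence for MVIs.
\end{inftheorem}

Theorem \ref{thm:main} gives both parts of \cite[Theorem 6.2]{cjz} under the same hypotheses. One prefactor in the original statement needs a correction in its dependence on $\beta$, which we explain in Remark \ref{rem:compare}. The same identities also give the companion result \cite[Theorem 6.3]{cjz}. Table \ref{tab} compares the proofs.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
 & \cite[App.\ D.1]{cjz} & \cite[App.\ D.2]{cjz} & This paper\\
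\midrule
Terms differentiated & 5 & 4 & 3\\
Those that produce a derivative of $V$ & 5 & 2 & 1\\
Dissipation inequalities combined & 2 & 2 & 1\\
Hitting-time and persistence lemmas & yes & yes & no\\
\bottomrule
\end{tabular}
\caption{Ingredients in the proofs of the $O(1/\sqrt t)$ rate. Our three terms are two squared norms and one inner product.}\label{tab}
\end{table}

\noindent\textbf{Outline.} \S\ref{sec:prelim} fixes the setting and rewrites the dynamics. \S\ref{sec:results} states the results, which are proved in Appendix \ref{app:proofs}. Appendix \ref{app:compare} relates the argument to the earlier Lyapunov functions.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Bold letters denote vectors, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. Along a trajectory we write $\vv(t)=V(\vz(t))$, and we usually omit the argument $t$.

\begin{definition}
A map $V:\R^d\to\R^d$ is \emph{monotone} if $\langle \vz-\vz',V(\vz)-V(\vz')\rangle\ge0$ for all $\vz,\vz'$. It is \emph{$\mu$-strongly monotone}, for $\mu>0$, if this inner product is always at least $\mu\|\vz-\vz'\|^2$.
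\end{definition}

\begin{assumption}\label{asm}
The map $V$ is monotone, continuously differentiable and $L$-Lipschitz, and it has a zero. After a translation, $V(0)=0$.
\end{assumption}

This is the setting of \cite[\S6]{cjz}. Along any differentiable curve $\vz(t)$, monotonicity gives
\begin{equation}\label{mono}
\langle\vz,\vv\rangle\ge0\qquad\text{and}\qquad\langle\dot\vz,\dot\vv\rangle\ge0 .
\end{equation}
For the first inequality, compare $\vz(t)$ with $0$. For the second, compare $\vz(t+s)$ with $\vz(t)$, divide by $s^2$ and let $s\to0$. Under strong monotonicity the first improves to $\langle\vz,\vv\rangle\ge\mu\|\vz\|^2$.

\subsection{A moving-average form of OGDA-HRDE}

Set $\vu=\vom+2\vv$. Since $\dot\vv=J(\vz)\dot\vz$, the system \eqref{hrde} is equivalent to
\begin{equation}\tag{AVG}\label{avg}
\dot\vz=\vu-2\vv,\qquad \dot\vu=\beta(\vv-\vu).
\end{equation}
The right-hand side is globally Lipschitz in $(\vz,\vu)$, so each initial condition determines a unique solution on $[0,\infty)$.

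\smallskip
\noindent\textbf{Interpretation of $\vu$.} By the second equation, $\vu$ is an exponential moving average of $\vv$. It plays the role of the stored past gradient, since \eqref{ogda} can be written as $(\vz_{n+1}-\vz_n)/\gamma+2V(\vz_n)=V(\vz_{n-1})$.

\section{Convergence for monotone variational inequalities}\label{sec:results}

\subsection{Last-iterate convergence of OGDA-HRDE}

The analysis uses two scalar functions,
\begin{equation}\label{hE}
h=\langle\vv,\vu-\vv\rangle,\qquad E=\|\vu\|^2+\|\vu+\beta\vz\|^2 .
\end{equation}
The first stays nonnegative, which makes $\|\vu\|$ a nonincreasing upper bound on $\|\vv\|$. The second decreases at rate at least $2\beta\|\vu\|^2$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{asm} hold, let $\beta>0$, and let $(\vz,\vom)$ solve \eqref{hrde} with $\vz(0)=\vz_0$ and $\vom(0)=0$. Then for every $t>0$,
\begin{equation}\label{rate1}
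\|V(\vz(t))\|\le\frac{\beta+3L}{\sqrt{2\beta}}\cdot\frac{\|\vz_0\|}{\sqrt t}.
\end{equation}
If $V$ is also $\mu$-strongly monotone, then for every $t\ge0$,
\begin{equation}\label{rate2}
\|\vz(t)\|\le\sqrt2\,\frac{\beta+3L}{\beta}\,\|\vz_0\|\,e^{-\rho t},
\qquad\text{where}\quad\frac1\rho=\frac1\mu+\frac2\beta .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Since $(\beta+3L)^2\le10(\beta^2+L^2)$, the constant in \eqref{rate1} is at most $\sqrt5\sqrt{\beta+L^2/\beta}$. This is the first claim of \cite[Theorem 6.2]{cjz}.

The second claim there has $1/\rho=1/\mu+9/(2\beta)$, so \eqref{rate2} decays faster. Its prefactor is printed as $O\big(\sqrt{(\beta^2+L^2)/\beta^3}\big)$. This cannot hold with a constant independent of $\beta$: for $V(\vz)=\vz$ and $t=0$ it would give $1\le C\sqrt{(\beta^2+1)/\beta^3}$, which fails for large $\beta$. If the constant may depend on $\beta$, the printed bound follows from \eqref{rate2}. If $\beta^3$ is replaced by $\beta^2$, it follows with the absolute constant $\sqrt{20}$.
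\end{remark}

\begin{remark}[The exponent is optimal within a factor of two]
For $V(\vz)=\mu\vz$, the characteristic polynomial of the dynamics is $s^2+(\beta+2\mu)s+\beta\mu$. Its roots are $-\lambda_1$ and $-\lambda_2$ with $0<\lambda_1<\lambda_2$ and $1/\lambda_1+1/\lambda_2=1/\rho$. Hence $\lambda_1<2\rho$, and a nonzero trajectory started at rest decays like $e^{-\lambda_1t}$.
\end{remark}

\subsection{Last-iterate convergence of OGDA-HRDE-2}

The Jacobian-free form of the dynamics used in \cite{cjz} is
\begin{equation}\tag{OGDA-HRDE-2}\label{hrde2}
\dot\vz=-\kappa(\vz+\vw)-2V(\vz),\qquad\dot\vw=-\kappa(\vz+\vw),
\end{equation}
with $\kappa=\beta/2$. It is initialized there at $\vw(0)=-\vz_0$, so the trajectory does not start at rest. Now $h$ may be negative, but its negative part decays exponentially, and this suffices to recover \cite[Theorem 6.3]{cjz}.

\begin{theorem}\label{thm:second}
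Let Assumption \ref{asm} hold, let $\kappa>0$, and let $(\vz,\vw)$ solve \eqref{hrde2} with $\vz(0)=\vz_0$ and $\vw(0)=-\vz_0$. Then for every $t>0$,
\[
\|V(\vz(t))\|\le\sqrt{\kappa+\frac{L^2}{\kappa}}\cdot\frac{\|\vz_0\|}{\sqrt t}.
\]
If $V$ is also $\mu$-strongly monotone, then $\|\vz(t)\|\le\sqrt2\,\|\vz_0\|\,e^{-\rho t}$ with $1/\rho=1/\mu+1/\kappa$.
\end{theorem}

The proof is in Appendix \ref{app:second}.

\subsection{Best-iterate convergence of OGDA}

For completeness we include the discrete counterpart of the energy estimate. We claim no novelty for it: the step-size range is Popov's \cite{popov}, and the auxiliary sequence in the proof is the one used in \cite{cmt}.

\begin{proposition}\label{prop:disc}
Let $V$ be monotone and $L$-Lipschitz with $V(0)=0$, and let $\gamma L<1/3$. The iterates of \eqref{ogda} with $\vz_1=\vz_0$ satisfy
\[
\sum_{n\ge0}\|V(\vz_n)\|^2\le\frac{(1/\gamma+L)^2}{1-9\gamma^2L^2}\,\|\vz_0\|^2 .
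\]
\end{proposition}

In particular $V(\vz_n)\to0$, and for $\gamma\le1/(16L)$ the smallest residual among $\vz_1,\dots,\vz_n$ is $O\big(\sqrt{\gamma^{-2}+L^2}\,\|\vz_0\|/\sqrt n\big)$. These are the conclusions of \cite[Theorem 6.4]{cjz}. The proof is in Appendix \ref{app:disc}.

\section{Discussion}

The last-iterate rate of \eqref{hrde} has a simple cause. The average $\vu$ always moves toward the current value $\vv$, and monotonicity keeps $\vv$ inside the ball of radius $\|\vu\|$ about the origin. The estimates use the Lipschitz constant only to bound $\|V(\vz_0)\|$, and they do not depend on the dimension.

The invariance of $h\ge0$ rests on the product rule and is a continuous-time statement. We do not derive from it a last-iterate rate for \eqref{ogda} or for the implicit scheme of \cite[\S6.3]{cjz}. It would be interesting to know whether a modified invariant explains the discrete potentials of \cite{gtg,coz}.

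\appendix

\section{Convergence analysis}\label{app:proofs}

Throughout this appendix, $h$ and $E$ are the functions in \eqref{hE}.

\subsection{Proof of Theorem \ref{thm:main}: Last-iterate convergence of OGDA-HRDE}\label{app:main}

Every solution of \eqref{avg} satisfies $\frac{d}{dt}(\vu+\beta\vz)=-\beta\vv$. The product rule therefore gives
\begin{align}
\dot h&=\langle\dot\vv,\vu-2\vv\rangle+\langle\vv,\dot\vu\rangle
      =\langle\dot\vv,\dot\vz\rangle-\beta h,\label{dh}\\
\dot E&=2\beta\langle\vu,\vv-\vu\rangle-2\beta\langle\vu+\beta\vz,\vv\rangle
      =-2\beta\big(\|\vu\|^2+\beta\langle\vz,\vv\rangle\big).\label{dE}
\end{align}
The initial condition $\vom(0)=0$ means $\vu(0)=2V(\vz_0)$, so
\begin{equation}\label{init}
h(0)=\|V(\vz_0)\|^2\ge0,\qquad
E(0)\le\big(4L^2+(2L+\beta)^2\big)\|\vz_0\|^2\le(\beta+3L)^2\|\vz_0\|^2 .
\end{equation}

\begin{lemma}\label{lem:inv}
If $h(0)\ge0$, then $h\ge0$ and $\|\vv\|\le\|\vu\|$ at all times, and $\|\vu\|$ is nonincreasing.
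\end{lemma}

\begin{proof}
By \eqref{dh} and \eqref{mono}, $e^{\beta t}h(t)$ is nondecreasing, so $h\ge0$. This says $\|\vv\|^2\le\langle\vu,\vv\rangle$, and Cauchy--Schwarz gives $\|\vv\|\le\|\vu\|$. Hence $\frac{d}{dt}\|\vu\|^2=2\beta\big(\langle\vu,\vv\rangle-\|\vu\|^2\big)\le0$.
\end{proof}

\noindent\textbf{Monotone case.} By Lemma \ref{lem:inv}, and then by \eqref{dE}, \eqref{mono} and $E\ge0$,
\[
t\,\|\vv(t)\|^2\le t\,\|\vu(t)\|^2\le\int_0^t\|\vu(s)\|^2\,ds\le\frac{E(0)}{2\beta}.
\]
Together with \eqref{init}, this proves \eqref{rate1}.

\medskip
\noindent\textbf{Strongly monotone case.} Let $Q=\|\vu\|^2+\beta\mu\|\vz\|^2$, so that $\dot E\le-2\beta Q$ by \eqref{dE}. We have $\|\vu\|^2\le Q$, and Cauchy--Schwarz gives $(\|\vu\|+\beta\|\vz\|)^2\le(1+\beta/\mu)Q$. Thus $E\le(2+\beta/\mu)Q=\beta Q/\rho$, and so $\dot E\le-2\rho E$. Writing $\beta\vz=(\vu+\beta\vz)-\vu$, we conclude that
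\begin{equation}\label{geom}
\beta^2\|\vz(t)\|^2\le2E(t)\le2E(0)\,e^{-2\rho t}.
\end{equation}
Together with \eqref{init}, this proves \eqref{rate2}. \qed

\subsection{Proof of Theorem \ref{thm:second}: Last-iterate convergence of OGDA-HRDE-2}\label{app:second}

Set $\beta=2\kappa$ and $\vu=-\kappa(\vz+\vw)$. Then $\dot\vz=\vu-2\vv$ and $\dot\vw=\vu$, so $\dot\vu=\beta(\vv-\vu)$. Hence $(\vz,\vu)$ solves \eqref{avg} with $\vu(0)=0$, and $E(0)=\beta^2\|\vz_0\|^2$. The derivation of \eqref{geom} did not use the initial condition, so the strongly monotone claim follows.

For the monotone claim, let $m=\|V(\vz_0)\|^2=-h(0)$. By \eqref{dh} and \eqref{mono}, $h(t)\ge-me^{-\beta t}$. We replace $\|\vu\|^2$ by $N=\|\vu\|^2+2me^{-\beta t}$. Expanding $\vu=\vv+(\vu-\vv)$ gives
\begin{align*}
N-\|\vv\|^2&=\|\vu-\vv\|^2+2\big(h+me^{-\beta t}\big)\ge0,\\
\dot N&=-2\beta\big(\|\vu-\vv\|^2+h+me^{-\beta t}\big)\le0 .
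\end{align*}
Using \eqref{dE} as before, and $m\le L^2\|\vz_0\|^2$, we obtain
\[
t\,\|\vv(t)\|^2\le\int_0^tN(s)\,ds\le\frac{E(0)}{2\beta}+\frac{2m}{\beta}
\le\Big(\kappa+\frac{L^2}{\kappa}\Big)\|\vz_0\|^2 ,
\]
which is the claimed bound. \qed

\subsection{Proof of Proposition \ref{prop:disc}: Best-iterate convergence of OGDA}\label{app:disc}

Write $\vv_n=V(\vz_n)$, and set $\vy_n=\vz_n+\gamma\vv_{n-1}$ for $n\ge1$. Then $\vy_{n+1}=\vy_n-\gamma\vv_n$. Since $\langle\vz_n,\vv_n\rangle\ge0$,
\[
\|\vy_{n+1}\|^2-\|\vy_n\|^2\le\gamma^2\big(\|\vv_n\|^2-2\langle\vv_{n-1},\vv_n\rangle\big)
=\gamma^2\big(\|\vv_n-\vv_{n-1}\|^2-\|\vv_{n-1}\|^2\big).
\]
We have $\vv_1=\vv_0$, and for $n\ge2$ the Lipschitz condition gives
\[
\|\vv_n-\vv_{n-1}\|^2\le\gamma^2L^2\|2\vv_{n-1}-\vv_{n-2}\|^2
\le\gamma^2L^2\big(6\|\vv_{n-1}\|^2+3\|\vv_{n-2}\|^2\big).
\]
Summing over $n=1,\dots,k+1$ yields
\[
\gamma^2(1-9\gamma^2L^2)\sum_{n=0}^k\|\vv_n\|^2\le\|\vy_1\|^2\le(1+\gamma L)^2\|\vz_0\|^2 ,
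\]
and it remains to let $k\to\infty$. \qed

\section{Comparison with the earlier Lyapunov analyses}\label{app:compare}

The two analyses in \cite{cjz} use the pairs $(\LL_1,\LL_2)$ and $(\LL_3,\LL_4)$. Substituting $\vom=\vu-2\vv$ and $\vw=-\vz-\vu/\kappa$ expresses these functions in our notation:
\begin{align*}
\LL_1&=\tfrac12\big(\|\beta\vz+\vom\|^2+\|\vom\|^2+4\beta\langle\vz,\vv\rangle\big)=\tfrac12E-4h,\\
\LL_3&=\tfrac12\big(\|\vz+\vw\|^2+\|\vz-\vw\|^2\big)=2E/\beta^2,\\
\LL_2=\LL_4&=\tfrac12\big(\|\vv+\vom\|^2+\|\vv\|^2\big)=\tfrac12\|\vu\|^2-h .
\end{align*}
Thus $h$ is implicit in three of the four functions, and it accounts for every derivative of $V$ that survives in their dissipation formulas. In \cite{cjz} it occurs only inside these decreasing combinations, so no pointwise comparison of $\vv$ with $\vu$ is available. The proofs there add two dissipation inequalities to control the residual, bound the first time at which two norms are both small, and then show that the residual stays small afterwards.

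The new step is to isolate $h$. It satisfies the closed inequality $\dot h\ge-\beta h$, so it remains nonnegative if it starts nonnegative. The term $\|\vu\|^2$ in \eqref{dE} is then both nonincreasing and at least the squared residual, and one integration replaces those three steps.

\end{document}
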